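# Detecting Separation in Mobile Networks: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the averaging algorithm with which Liao, Chenji, Barooah, Stoleru and Kalmár-Nagy detect separation of mobile nodes from a base station. They showed that the first and second moments of the node states converge when the communication graph follows a finite ergodic Markov chain. If all transition probabilities are positive, the limiting mean is positive exactly at the nodes joined to the base station in the union of the possible graphs. We prove this theorem in full from one inequality, which compares the algorithm with a copy of itself restarted from zero. The only outside result used is that an ergodic chain approaches its stationary distribution. The same inequality gives a convergence rate and a positivity criterion for every finite ergodic chain. A three-node example shows that connectivity in the union graph need not suffice when some transitions are forbidden.

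*Keywords:* mobile network, sensor network, cut detection, Markovian switching

## 1. Introduction

A node in a sensor or robotic network can lose contact with its base station when other nodes move or fail. It should find this out quickly, since messages that cannot be delivered waste energy. When the topology changes often, routes are costly to maintain, so the test should use only what a node hears from its neighbors.

Barooah [1] proposed such a test and analyzed it for static networks. Each node repeatedly averages the states of its neighbors, the base station supplies a constant input, and a node suspects a cut when its state becomes small. Liao *et al.* [2] studied this Distributed Source Separation Detection (DSSD) algorithm in mobile networks whose topology is an ergodic Markov chain. Their main result is restated below as Theorem 1.

The proof in [2] treats the algorithm as a jump linear system. For $n$ nodes and $N$ possible graphs, it builds matrices of orders $Nn$ and $Nn^2$ from Kronecker products. It bounds their spectral radii by a block-norm inequality and a Perron–Frobenius comparison, and then invokes a convergence result of Costa *et al.* [3, Proposition 3.37]. Positivity is decided through a Neumann series and an auxiliary directed graph on $Nn$ vertices, with the details of one direction left to a technical report. Liao and Barooah [4] later applied jump linear systems to a related estimation algorithm. We know of no other published proof of the full theorem.

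Convergence can also be approached through iterated random functions; see Letac [5] and Diaconis and Freedman [6]. Barnsley *et al.* [7] and Silvestrov and Stenflo [8] treat contractions driven by Markov and regenerative sequences, and Acemoglu *et al.* [9] apply the method to averaging with stubborn agents. On this route one typically reverses time in a stationary driving sequence, constructs a limiting random vector, and transfers the conclusion to the original, non-stationary process.

The proof given here needs neither matrices nor a limiting random vector. We restart the algorithm from zero $m$ steps before the present. This lowers the state by an amount exponentially small in $m$, and the restarted state depends on only $m$ graphs. Both convergence and positivity can be read off the resulting inequality. The ingredients are classical. Forgetting the initial state through contraction underlies [5–9]. Approximating a monotone recursion from below by starting it at zero is due to Loynes [10]; see Foss *et al.* [11] for monotone recursions in Markov environments. Our contribution is the short, complete proof that these ideas give for this theorem, together with two corollaries on points left open in [2].

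Section 2 recalls the algorithm. Section 3 states and proves the results, Section 4 gives the three-node example, and Section 5 concludes.

## 2. The DSSD Algorithm

At time $k=0,1,\dots$ the network is a simple undirected graph $\mathcal G(k)$ on the nodes $v_1,\dots,v_n$. Node $v_1$ is the *source*. Let $\mathcal N_i(k)$ be the set of indices of the neighbors of $v_i$, and let $d_i(k)=|\mathcal N_i(k)|$. Fix a *source strength* $s>0$, and put $s_1=s$ and $s_i=0$ for $i>1$.

**State update law.** Node $v_i$ holds a real number $x_i(k)$, updated by

$$
x_i(k+1)=\frac{1}{d_i(k)+1}\Big(s_i+\sum_{j\in\mathcal N_i(k)}x_j(k)\Big). \tag{1}
$$

This is equation (3) of [2], written entry by entry. We call a sequence of vectors $\mathbf x(k)=[x_1(k),\dots,x_n(k)]^T$ obeying (1) a *run*. The algorithm itself starts at $\mathbf x(0)=0$.

**Cut detection.** A node reports separation when its state is at most a small threshold $\epsilon>0$. This step does not affect the states.

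## 3. Algorithm Explanation and Theoretical Results

Let $\mathcal G(k)$ be a homogeneous Markov chain on a set of graphs $\{\mathcal G_1,\dots,\mathcal G_N\}$, with transition matrix $\mathcal P=[p_{ab}]$ and any initial distribution. The *union graph* $\hat{\mathcal G}$ contains every edge that belongs to some $\mathcal G_a$. A finite sequence of these graphs is *feasible* if each transition in it has positive probability.

As usual, *ergodic* means irreducible and aperiodic. For such a chain there is a probability vector $\pi$, independent of the initial distribution, such that

$$
\pi_a(k):=\Pr(\mathcal G(k)=\mathcal G_a)\longrightarrow \pi_a>0,\qquad a=1,\dots,N, \tag{2}
$$

and the convergence is geometric [12, Section 1.5 and Theorem 4.9]. This is the only result we use without proof.

**Theorem 1** ([2, Theorem 2]). *Suppose the chain $\mathcal G(k)$ is ergodic. There are an entry-wise non-negative vector $\mu\in\mathbb R^n$ and a symmetric positive semi-definite matrix $\mathbf Q$ such that, for every initial condition $\mathbf x(0)\in\mathbb R^n$,*

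$$
\mathrm E[\mathbf x(k)]\to\mu,\qquad \mathrm E[\mathbf x(k)\mathbf x(k)^T]\to\mathbf Q .
$$

*If all entries of $\mathcal P$ are positive, then $\mu(i)>0$ exactly when $\hat{\mathcal G}$ contains a path between $v_i$ and $v_1$.*

Convergence of these two moments is what [2] calls mean square convergence.

It is suggested in [2] that the hypothesis of positive $\mathcal P$ comes only from the method of proof. The next result says what replaces it in general, and Section 4 shows that it cannot simply be dropped.

**Corollary 1.** *Suppose the chain is ergodic. Then $\mu(1)>0$. For $i>1$, we have $\mu(i)>0$ if and only if there are a walk $v_1=u_0,u_1,\dots,u_\ell=v_i$ and a feasible sequence $\mathcal H_1,\dots,\mathcal H_\ell$ such that $(u_{t-1},u_t)$ is an edge of $\mathcal H_t$ for $t=1,\dots,\ell$.*

Remark 1 of [2] raises the question of the convergence rate in mobile networks. To state a bound, let $\Delta$ be the largest node degree in any of the graphs $\mathcal G_a$, and put

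$$
\gamma:=\frac{\Delta}{\Delta+1}<1,\qquad \delta(k):=\frac12\sum_{a=1}^N|\pi_a(k)-\pi_a| .
$$

**Corollary 2.** *Suppose the chain is ergodic and $\mathbf x(0)=0$. For all $i,j$, all $k\ge0$ and all $m\ge1$,*

$$
\begin{aligned}
\big|\mathrm E[x_i(k+m)]-\mu(i)\big|&\le s\,\big(2\gamma^m+\delta(k)\big),\\
\big|\mathrm E[x_i(k+m)x_j(k+m)]-\mathbf Q_{ij}\big|&\le s^2\big(2\gamma^m+\delta(k)\big).
\end{aligned}
$$

Taking $k$ and $m$ nearly equal shows that the means and variances converge geometrically. The size of the network enters only through the degree bound and the mixing of the chain.

### 3.1. Proof of Theorem 1

Write $\|\cdot\|$ for the maximum norm. Three properties of (1) hold for every sequence of graphs.

* **(A)** A run that starts in $[0,s]^n$ stays there, since (1) is an average of $d_i(k)+1$ numbers in $[0,s]$.
* **(B)** In such a run, $x_i(k+1)>0$ if and only if $i=1$ or $x_j(k)>0$ for some $j\in\mathcal N_i(k)$.
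* **(C)** The difference $\mathbf e$ of two runs on the same graphs satisfies $e_i(k+1)=\frac{1}{d_i(k)+1}\sum_{j\in\mathcal N_i(k)}e_j(k)$. Hence $\|\mathbf e(k+1)\|\le\gamma\|\mathbf e(k)\|$, and an entry-wise non-negative difference stays non-negative.

By (C), any run is within $\gamma^k\|\mathbf x(0)\|$ of the run started at zero, which is bounded by (A). The first and second moments of the two runs therefore differ by quantities that tend to zero. So we may assume $\mathbf x(0)=0$. The run is then proportional to $s$, so we may also assume $s=1$.

*Convergence.* Let $f(\mathbf x)$ be $x_i$ or $x_ix_j$. For $m\ge1$, let $c_m(a)$ be the expectation of $f(\mathbf x(m))$ when the chain starts at $\mathcal G_a$, and put $c_m=\sum_a\pi_a c_m(a)$.

Fix $k$, and let $\mathbf y$ be the run restarted at $\mathbf y(k)=0$ and driven by the same graphs $\mathcal G(k),\mathcal G(k+1),\dots$ as $\mathbf x$. By (A) and (C), every entry of $\mathbf x(k+m)-\mathbf y(k+m)$ lies in $[0,\gamma^m]$. Both runs lie in $[0,1]^n$, and $x_ix_j-y_iy_j=x_i(x_j-y_j)+y_j(x_i-y_i)$. So for either choice of $f$,

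$$
0\le f(\mathbf x(k+m))-f(\mathbf y(k+m))\le2\gamma^m .
$$

By the Markov property and homogeneity, $\mathrm E[f(\mathbf y(k+m))]=\sum_a\pi_a(k)c_m(a)$. Therefore

$$
0\;\le\;\mathrm E[f(\mathbf x(k+m))]-\sum_{a=1}^N\pi_a(k)\,c_m(a)\;\le\;2\gamma^m. \tag{3}
$$

Let $k\to\infty$ with $m$ fixed. By (2),

$$
c_m\le\liminf_{k\to\infty}\mathrm E[f(\mathbf x(k))]\le\limsup_{k\to\infty}\mathrm E[f(\mathbf x(k))]\le c_m+2\gamma^m .
$$

This holds for every $m$, and $\gamma^m\to0$. Hence

$$
\lim_{k\to\infty}\mathrm E[f(\mathbf x(k))]=\sup_{m\ge1}c_m . \tag{4}
$$

Thus $\mu$ and $\mathbf Q$ exist, and $\mu$ is non-negative by (A). The matrix $\mathbf Q$ is symmetric and positive semi-definite because each $\mathrm E[\mathbf x(k)\mathbf x(k)^T]$ is.

*Positivity.* Take $f(\mathbf x)=x_i$. Since every $\pi_a$ is positive, $c_m$ is an average, with positive weights, of the non-negative values that $x_i(m)$ takes on the feasible sequences $\mathcal G(0),\dots,\mathcal G(m-1)$. So (4) gives

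$$
\mu(i)>0\iff\text{some feasible sequence makes the state of }v_i\text{ positive}. \tag{5}
$$

If $v_i$ is not joined to $v_1$ in $\hat{\mathcal G}$, then by (B) all states in its component remain zero. Hence $\mu(i)=0$.

Conversely, let $v_1=u_0,\dots,u_\ell=v_i$ be a path in $\hat{\mathcal G}$. Choose any $\mathcal G(0)$, and for $t=1,\dots,\ell$ choose $\mathcal G(t)$ containing the edge $(u_{t-1},u_t)$. By (B) and induction on $t$, the state of $u_t$ is positive at time $t+1$. When $\mathcal P$ is entry-wise positive this sequence is feasible, so $\mu(i)>0$. ∎

### 3.2. Proofs of Corollaries 1 and 2

Relations (3)–(5) used only ergodicity. We again take $\mathbf x(0)=0$ and $s=1$.

*Proof of Corollary 1.* Since $x_1(1)>0$, (5) gives $\mu(1)>0$.

Let $i>1$ and $\mu(i)>0$. By (5), some feasible sequence gives $x_i(m)>0$. By (B), a neighbor of $v_i$ in $\mathcal G(m-1)$ has a positive state at time $m-1$. Repeat this step until the source is reached, which must happen at a positive time because $\mathbf x(0)=0$. Read forward in time, these nodes and graphs form the required walk and feasible sequence.

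Conversely, suppose the walk and $\mathcal H_1,\dots,\mathcal H_\ell$ are given. By irreducibility, some graph $\mathcal H_0$ leads to $\mathcal H_1$ in one step with positive probability. Along the feasible sequence $\mathcal H_0,\dots,\mathcal H_\ell$, (B) makes the state of $u_t$ positive at time $t+1$. Now apply (5). ∎

*Proof of Corollary 2.* Let $L$ be the limit in (4). We showed that both $L-c_m$ and $\mathrm E[f(\mathbf x(k+m))]-\sum_a\pi_a(k)c_m(a)$ lie in $[0,2\gamma^m]$, so they differ by at most $2\gamma^m$. Since $0\le c_m(a)\le1$, we also have $|\sum_a\pi_a(k)c_m(a)-c_m|\le\delta(k)$. Thus

$$
\big|\mathrm E[f(\mathbf x(k+m))]-L\big|\le2\gamma^m+\delta(k).
$$

Restoring $s$ multiplies first moments by $s$ and second moments by $s^2$. ∎

**Remark 1.** The formulas for $\mu$ and $\mathbf Q$ in [2, Lemma 1] are not part of the theorem, but they can be recovered as well. Take $\mathbf x(0)=0$. The proof of (4) is unchanged if $f$ is multiplied by the indicator that the current graph is $\mathcal G_b$, because both runs see the same graphs. So the limits

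$$
q_b=\lim_{k\to\infty}\mathrm E[\mathbf x(k)1_{\{\mathcal G(k)=\mathcal G_b\}}],\qquad Q_b=\lim_{k\to\infty}\mathrm E[\mathbf x(k)\mathbf x(k)^T1_{\{\mathcal G(k)=\mathcal G_b\}}]
$$

exist, and their sums over $b$ are $\mu$ and $\mathbf Q$. Write the update (1) on $\mathcal G_a$ as $\mathbf x\mapsto J_a\mathbf x+w_a$. Conditioning on one step and passing to the limit gives

$$
\begin{aligned}
q_b&=\sum_a p_{ab}\,(J_aq_a+\pi_aw_a),\\
Q_b&=\sum_a p_{ab}\,(J_aQ_aJ_a^T+J_aq_aw_a^T+w_aq_a^TJ_a^T+\pi_aw_aw_a^T).
\end{aligned}
$$

These are the linear systems solved in [2]. Each $J_a$ is non-negative with row sums at most $\gamma$. Measure a family of vectors or matrices by the sum over $a$ of the largest absolute entry. In this norm the homogeneous parts of the two systems contract by the factors $\gamma$ and $\gamma^2$, so the solutions are unique.

## 4. Performance of DSSD in a Three-Node Mobile Network

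Let a robot $v_2$ shuttle between the source $v_1$ and a sensor $v_3$, passing through a region where it can reach neither. The graph $\mathcal G_1$ has the single edge $(v_1,v_2)$, the graph $\mathcal G_2$ has no edges, and $\mathcal G_3$ has the single edge $(v_2,v_3)$. Take

$$
\mathcal P=\begin{bmatrix}1/2&1/2&0\\ 1/4&1/2&1/4\\ 0&1/2&1/2\end{bmatrix}.
$$

The chain is ergodic and the union graph is connected. However, every walk from $v_1$ to $v_3$ traverses $(v_1,v_2)$ immediately before it first traverses $(v_2,v_3)$. Since $p_{13}=0$, Corollary 1 gives $\mu(3)=0$.

The reason is that (1) gives no weight to a node's own previous state, so the robot's state is erased whenever it is isolated. The union graph criterion can therefore fail for an ergodic chain, even when $\mathcal P$ has a positive diagonal. A positive diagonal is the hypothesis used in [4], for an algorithm in which nodes do give weight to their own previous values.

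## 5. Conclusions

For a finite ergodic chain of graphs, comparing DSSD with a restarted copy gives inequality (3). That inequality proves convergence of the first two moments, bounds the rate, and reduces positivity of the limiting mean to following a walk from the source. Connectivity in the union graph decides positivity when all transitions are possible. For a general ergodic chain, the edges of the walk must be able to appear at consecutive times.

## References

[1] P. Barooah, Distributed cut detection in sensor networks, in: Proc. 47th IEEE Conference on Decision and Control, 2008.

[2] C. Liao, H. Chenji, P. Barooah, R. Stoleru, T. Kalmár-Nagy, Detecting separation in robotic and sensor networks, arXiv:1102.3396 (2011).

[3] O. L. V. Costa, M. D. Fragoso, R. P. Marques, Discrete-Time Markov Jump Linear Systems, Springer, 2005.

[4] C. Liao, P. Barooah, Estimation from relative measurements in mobile networks with Markovian switching topology: clock skew and offset estimation for time synchronization, arXiv:1301.2218 (2013).

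[5] G. Letac, A contraction principle for certain Markov chains and its applications, Contemporary Mathematics 50 (1986) 263–273.

[6] P. Diaconis, D. Freedman, Iterated random functions, SIAM Review 41 (1999) 45–76.

[7] M. F. Barnsley, J. H. Elton, D. P. Hardin, Recurrent iterated function systems, Constructive Approximation 5 (1989) 3–31.

[8] D. S. Silvestrov, Ö. Stenflo, Ergodic theorems for iterated function systems controlled by regenerative sequences, Journal of Theoretical Probability 11 (1998) 589–608.

[9] D. Acemoglu, G. Como, F. Fagnani, A. Ozdaglar, Opinion fluctuations and disagreement in social networks, Mathematics of Operations Research 38 (2013) 1–27.

[10] R. M. Loynes, The stability of a queue with non-independent inter-arrival and service times, Proceedings of the Cambridge Philosophical Society 58 (1962) 497–520.

[11] S. Foss, V. Shneer, J. P. Thomas, T. Worrall, Stochastic stability of monotone economies in regenerative environments, Journal of Economic Theory 173 (2018) 334–360.

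[12] D. A. Levin, Y. Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.
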